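\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\def\R{\mathbb{R}}
\def\bA{\bm{A}} \def\bG{\bm{G}} \def\bX{\bm{X}} \def\bY{\bm{Y}}
\def\ba{\bm{a}} \def\bb{\bm{b}} \def\bc{\bm{c}} \def\bd{\bm{d}}
\def\be{\bm{e}} \def\bg{\bm{g}} \def\bp{\bm{p}} \def\bq{\bm{q}}
\def\bu{\bm{u}} \def\bv{\bm{v}} \def\bw{\bm{w}} \def\bx{\bm{x}}
\def\by{\bm{y}} \def\bz{\bm{z}} \def\bzero{\bm{0}} \def\bgam{\bm{\gamma}}
\def\E{\mathcal{E}} \def\NC{\mathcal{N}} \def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
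\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The worst-case number of iterations for solving the lasso problem by differential inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langlois and Darbon solve the lasso problem exactly by integrating the gradient inclusion of its dual, and they prove that the trajectory has finitely many pieces. We determine the worst-case order of the number of pieces, which is the number of iterations of their algorithm. For $m\times n$ matrices with $2\leqslant m\leqslant n$ and for every hyperparameter $t\geqslant0$, it lies between $(n/m)^{\lfloor m/2\rfloor}$ and $(131\,n/m)^{\lfloor m/2\rfloor}$. It also never exceeds $2^n$, whereas a homotopy path can have $(3^n+1)/2$ segments. On the instances that give our lower bound, however, the whole lasso path has at most $2n$ breakpoints. Thus each of the two methods can be exponentially faster than the other. With $\lfloor (m-1)/2\rfloor$ as the exponent, we also obtain lower bounds for matrices with unit columns, and for all initial points that are not already nearly optimal.
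\end{abstract}

\noindent\textit{Keywords:} Lasso, basis pursuit, differential inclusions, projected dynamical systems, worst-case complexity, homotopy, deformed products of polytopes.

\medskip
\noindent\textbf{Mathematics Subject Classification: 90C25, 90C60, 34A60, 52B05, 62J07}

\section{Introduction}

The lasso~\cite{tibshirani,cds} is the standard convex model for fitting data with few columns of a matrix. Given a real $m\times n$ matrix $\bA$ with $m\leqslant n$, a vector $\bb\in\R^m$ and a hyperparameter $t>0$, it reads
\begin{equation}\label{eq:lasso}\tag{LASSO}
\min_{\bx\in\R^n}\left\{\|\bx\|_1+\frac1{2t}\|\bA\bx-\bb\|_2^2\right\}.
\end{equation}
The value $t=0$ stands for basis pursuit,
\begin{equation}\label{eq:bp}\tag{BP}
\min_{\bx\in\R^n}\|\bx\|_1\quad\text{subject to}\quad\bA\bx=\bb.
\end{equation}

The classical way to solve these problems exactly is homotopy, which follows the piecewise linear solution path as $t$ decreases. Langlois and Darbon~\cite{LD} keep $t$ fixed and follow the steepest descent trajectory of the dual objective instead. Their main theorem~\cite[Theorem 4.2]{LD} states that this trajectory has finitely many pieces. Each piece is found from one nonnegative least-squares (NNLS) problem, and the result is Algorithm~\ref{alg:main}, which performs very well in their experiments.

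Finiteness leaves two questions open. How many iterations can Algorithm~\ref{alg:main} take, as a function of $m$ and $n$? And how does this number compare with the length of the homotopy path that the algorithm avoids? We answer the first question up to an absolute constant in the base, and we show that the comparison can go either way by an exponential factor.

\paragraph{Contributions of this paper:} Let $2\leqslant m\leqslant n$, $h=\lfloor m/2\rfloor$ and $t\geqslant0$. \textbf{(i)} We prove that the largest possible number of iterations $K_{\max}(m,n,t)$ satisfies
\begin{equation}\label{eq:main}
\left(3+2\left\lfloor\frac{n-m}{2h}\right\rfloor\right)^{h}
\leqslant K_{\max}(m,n,t)\leqslant
\min\left\{1+\sum_{i=0}^{m-1}\binom ni,\ \ 2^m\binom{2n-m+h-1}{h}\right\}.
\end{equation}
Hence $K_{\max}^{1/h}$ is of order $n/m$, uniformly in $m$, $n$ and $t$, and $K_{\max}=\Theta(n^{\lfloor m/2\rfloor})$ for fixed $m$ (Theorem~\ref{thm:main}). The upper bound needs no general position assumption and is at most $2^n$. \textbf{(ii)} We obtain the lower bound from the initial point proposed in~\cite{LD}, on instances whose lasso path is unique and has at most $2n$ breakpoints (Theorem~\ref{thm:lower}). \textbf{(iii)} We show that neither normalizing the columns nor choosing another initial point removes the difficulty (Section~\ref{sec:robust}).

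\paragraph{Related work:} For $t=0$, finitely terminating methods of this kind go back at least to the gravitational method for linear programming~\cite{CM}. For basis pursuit they include polytope faces pursuit~\cite{plumbley}, the adaptive inverse scale space method~\cite{BMBO} and the algorithm of Tendero et al.~\cite{tendero}. The closest work to our upper bound is that of Langlois, Onwunta and Darbon~\cite{LOD}. They extend the finiteness theorem to convex quadratic programs and show, in a class containing the dual lasso problem, that no active set occurs twice. This bounds the number of iterations by the number of faces of the dual feasible polytope, which is $3^n$ for a square matrix. We use an equivalent monotone quantity. Our additional observation is that an active set cannot recur even with different signs, which lowers $3^n$ to $2^n$. The second upper bound in~\eqref{eq:main} is a count of faces by McMullen's theorem~\cite{mcmullen}; up to a factor of two it could also be deduced from~\cite{LOD}.

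Exponential examples are known for related methods. Morin, Prabhu and Zhang~\cite{MPZ} give them for the gravitational method on general linear programs, and De Loera, Haddock and Rademacher~\cite{DHR} for Wolfe's algorithm. Hajiaghayi and Shin~\cite[Section 8]{HS} use steepest ascent on concave polyhedral functions to build equilibria with exponentially many pieces. For the homotopy method~\cite{OPT,EHJT}, Mairal and Yu~\cite{MY} construct paths with $(3^n+1)/2$ segments. We are not aware of an earlier lower bound for these trajectories that matches the upper bound for all $m$ and $n$, or that comes with a short homotopy path. Our instances are built by making one polytope be crossed back and forth while a polygon is crossed once. This idea comes from the deformed products of Klee and Minty~\cite{KM} and Amenta and Ziegler~\cite{AZ}, which give edge paths with the same exponent $\lfloor m/2\rfloor$. Here the path is not confined to edges, it is dictated by the Euclidean metric, and the polytope must be centrally symmetric. The block form of our matrices resembles that of~\cite{MY}.

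\begin{algorithm}[ht]
\caption{The algorithm of Langlois and Darbon~\cite{LD}, in the notation of Section~\ref{sec:setup}.}\label{alg:main}
\Input{$\bA$, $\bb$, $t\geqslant0$ and $\bp^{(0)}\in P$.}
\Output{A solution of~\eqref{eq:lasso} if $t>0$, or of~\eqref{eq:bp} if $t=0$.}
\For{$k=0,1,2,\dots$}{
Choose $\bx^{(k)}\in\argmin_{\bx\in C(\bp^{(k)})}\|\bA\bx-\bb-t\bp^{(k)}\|_2^2$\;
Put $\bd^{(k)}=\bA\bx^{(k)}-\bb-t\bp^{(k)}$ and $\Delta^{(k)}=\sup\{\Delta\geqslant0:\bp^{(k)}+\Delta\bd^{(k)}\in P\}$\;
\lIf{$\bd^{(k)}=\bzero$ or $t\Delta^{(k)}\geqslant1$}{return $\bx^{(k)}$}
Put $\bp^{(k+1)}=\bp^{(k)}+\Delta^{(k)}\bd^{(k)}$\;
}
\end{algorithm}

\paragraph{Organization of this paper:} Section~\ref{sec:setup} recalls the algorithm and the differential inclusion behind it. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:lower} constructs the long trajectories and ends with the main theorem. Section~\ref{sec:robust} treats other initial points and normalized columns, and Section~\ref{sec:conclusion} states what remains open. Appendix~\ref{app:background} lists the classical results that we use, and Appendix~\ref{app:proofs} contains the longer proofs.

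\section{Setup}\label{sec:setup}

As in~\cite{LD}, we assume that $\bA$ has rank $m$ and that $\bb\neq\bzero$. The columns of $\bA$ are $\ba_1,\dots,\ba_n$.

\subsection{The algorithm and the slow system}

The dual problem is to minimize $V(\bp)=\frac t2\|\bp\|_2^2+\ip{\bp}{\bb}$ over the centrally symmetric polytope
\[
P=\{\bp\in\R^m:\|\bA^\top\bp\|_\infty\leqslant1\}.
\]
For $\bp\in P$, let $\NC_P(\bp)$ be the normal cone of $P$ at $\bp$, let $\E(\bp)=\{j:|\ip{\ba_j}{\bp}|=1\}$ be the equicorrelation set, and let
\[
C(\bp)=\{\bx\in\R^n:-\ip{\ba_j}{\bp}=\sgn x_j\text{ whenever }x_j\neq0\}.
\]
After a change of signs, line 2 of Algorithm~\ref{alg:main} is an NNLS problem on the columns in $\E(\bp^{(k)})$. The \emph{number of iterations} $K$ is the number of times this line is executed. We write $K_{\max}(m,n,t)$ for the maximum of $K$ over $\bA$, $\bb$ and $\bp^{(0)}\in P$. The \emph{default initial point} is $\bp^{(0)}=-\bb/\|\bA^\top\bb\|_\infty$.

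We use two results of~\cite{LD}. First, by~\cite[Lemma 3.1 and Proposition 4.1(i)]{LD}, the direction $\bd^{(k)}$ does not depend on the choice of $\bx^{(k)}$, and
\begin{equation}\label{eq:kkt}
\Delta^{(k)}>0,\qquad \ip{\ba_j}{\bd^{(k)}}=0\ \text{ if }x^{(k)}_j\neq0,\qquad \|\bd^{(k)}\|_2^2=-\ip{\bb+t\bp^{(k)}}{\bd^{(k)}}.
\end{equation}
Second, consider the \emph{slow solution}, that is, the unique solution of
\begin{equation}\label{eq:slow}
\dot\bp(\tau)\in-\bb-t\bp(\tau)-\NC_P(\bp(\tau)),\qquad\bp(0)=\bp^{(0)}.
\end{equation}
By~\cite[Theorem 4.1 and Section 4.4]{LD}, there are times $0=\tau^{(0)}<\dots<\tau^{(K-1)}<\tau^{(K)}=+\infty$ such that
\begin{equation}\label{eq:pieces}
\bp(\tau^{(k)})=\bp^{(k)},\qquad\dot\bp(\tau)=e^{-t(\tau-\tau^{(k)})}\bd^{(k)}\quad\text{on }[\tau^{(k)},\tau^{(k+1)}),\qquad 0\leqslant k<K.
\end{equation}
Time derivatives are always taken from the right.

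\subsection{Flows and solution paths}

When $t=0$, it is convenient to work with $\bz=-\bp$. We call a solution of
\begin{equation}\label{eq:flow}
\dot\bz(\tau)\in\bb-\NC_P(\bz(\tau))
\end{equation}
a \emph{flow} of $(\bA,\bb)$. Its \emph{pieces} are the maximal intervals on which $\dot\bz$ is constant, including the final interval on which $\dot\bz=\bzero$. By~\eqref{eq:kkt}, every flow satisfies
\begin{equation}\label{eq:energy}
\ip{\bb}{\dot\bz}=\|\dot\bz\|_2^2\leqslant\|\bb\|_2^2.
\end{equation}

To describe the solution path, put $\tau=1/t$ and $\bX=\tau\bx$. The optimality conditions of~\eqref{eq:lasso} become
\begin{equation}\label{eq:path}
\bz=\tau\bb-\bA\bX\in P,\qquad\ip{\ba_j}{\bz}=\sgn X_j\ \text{ whenever }X_j\neq0.
\end{equation}
They imply $\bz=\proj_P(\tau\bb)$. If the columns in $\E(\bz)$ are linearly independent, they determine $\bX=\bX(\tau)$ uniquely. Since $\bX$ is affine in $\tau$ on an interval exactly when $\bx$ is affine in $t$ on the corresponding interval, we may count the breakpoints of the path in either parametrization.

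\section{Upper bounds on the number of iterations}\label{sec:upper}

\subsection{The iterates solve restricted lasso problems}

Although Algorithm~\ref{alg:main} descends on the dual objective, we measure its progress by
\[
F(\bx)=\tfrac12\|\bA\bx-\bb\|_2^2+t\|\bx\|_1.
\]
For $S\subset\{1,\dots,n\}$, let $F_S$ be the minimum of $F$ over all vectors supported in $S$, with no restriction on their signs. Put
\[
S^{(k)}=\{j\in\E(\bp^{(k)}):\ip{\ba_j}{\bd^{(k)}}=0\}.
\]
This set contains the support of $\bx^{(k)}$ by~\eqref{eq:kkt}, and it equals $\E(\bp^{(k)}+\delta\bd^{(k)})$ for small $\delta>0$.

\begin{lem}\label{lem:restricted}
\begin{itemize}
\item[(i)] If $S$ contains the support of $\bx^{(k)}$ and is contained in $S^{(k)}$, then $F(\bx^{(k)})=F_S$.
\item[(ii)] If the algorithm does not stop at iteration $k$, then $F(\bx^{(k+1)})<F(\bx^{(k)})$, and $\bd^{(k+1)}$ is not a positive multiple of $\bd^{(k)}$.
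\end{itemize}
\end{lem}

\begin{proof}
(i) For $j\in S^{(k)}$ we have
\[
\ip{\ba_j}{\bb-\bA\bx^{(k)}}=-\ip{\ba_j}{\bd^{(k)}+t\bp^{(k)}}=-t\ip{\ba_j}{\bp^{(k)}}.
\]
This number lies in $[-t,t]$, and it equals $t\sgn x_j^{(k)}$ when $x_j^{(k)}\neq0$. These are the optimality conditions for the convex problem that defines $F_S$.

(ii) On $C(\bp)$ we have $\|\bx\|_1=-\ip{\bp}{\bA\bx}$, and therefore
\[
\tfrac12\|\bA\bx-\bb-t\bp\|_2^2=F(\bx)+t\ip{\bp}{\bb}+\tfrac{t^2}2\|\bp\|_2^2.
\]
So line 2 minimizes $F$ over the current cone. By~\eqref{eq:kkt}, $\bx^{(k)}$ belongs to $C(\bp^{(k+1)})$, and its residual there is
\[
\bA\bx^{(k)}-\bb-t\bp^{(k+1)}=(1-t\Delta^{(k)})\bd^{(k)},\qquad1-t\Delta^{(k)}>0.
\]
By maximality of $\Delta^{(k)}$, every positive multiple of $\bd^{(k)}$ points out of $P$ at $\bp^{(k+1)}$. The direction $\bd^{(k+1)}$ does not, since $\Delta^{(k+1)}>0$. This proves the second claim. All minimizers at iteration $k+1$ have the residual $\bd^{(k+1)}$, so $\bx^{(k)}$ is not one of them. This proves the first claim.
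\end{proof}

\begin{rem}\label{rem:pieces}
By (ii) and~\eqref{eq:pieces}, the number of iterations at $t=0$ equals the number of pieces of the flow from $-\bp^{(0)}$. The proof of (i) also gives $2F(\bx^{(k)})=\|\bb\|_2^2-\|\bA\bx^{(k)}\|_2^2$. Thus the decrease of $F$ is equivalent to the growth of the normal component of the gradient, which is the quantity used in~\cite[Section 4.3]{LOD}.
\end{rem}

\subsection{Counting supports and faces}

\begin{thm}\label{thm:upper}
Let $2\leqslant m\leqslant n$ and $h=\lfloor m/2\rfloor$. For every $t\geqslant0$ and $\bp^{(0)}\in P$, the iterates $\bx^{(k)}$ have pairwise distinct supports, and
\[
K\leqslant1+\sum_{i=0}^{m-1}\binom ni\leqslant2^n,\qquad K\leqslant2^m\binom{2n-m+h-1}{h}.
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:restricted}, the values $F(\bx^{(k)})$ decrease strictly. Each is determined by the support of $\bx^{(k)}$, and also by $S^{(k)}$. Hence the supports are pairwise distinct, and so are the sets $S^{(k)}$.

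By Carath\'eodory's theorem for cones, we may choose each $\bx^{(k)}$ so that the columns in its support are linearly independent. This does not change the directions or $K$. If such a support has $m$ elements, then $\bd^{(k)}=\bzero$ by~\eqref{eq:kkt} and the algorithm stops. The first bound follows.

Let $f$ be the number of nonempty faces of $P$, including $P$ itself. The set $\E(\bp)$ is constant on the relative interior of a face and takes the same value on the opposite face. No proper face is its own opposite. So $\E$ takes at most $(f+1)/2$ values, and $K\leqslant(f+1)/2$. The polytope $P$ has at most $2n$ facets. With $B=\binom{2n-m+h-1}{h}$, Theorem~\ref{thm:ubt} gives $f\leqslant(2^{m+1}-1)B$, and hence $K\leqslant2^mB$.
\end{proof}

\section{Slow solutions with many pieces}\label{sec:lower}

We now build the hard instances two dimensions at a time. Each step couples an instance to a polygon. The flow slides slowly along the edges of the polygon, and each change of edge reverses the force on the old instance, which is then crossed in full.

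\subsection{A planar instance}\label{sec:planar}

Fix an integer $r\geqslant2$. For $j\in\{1,\dots,r\}$, let
\[
\kappa_j=r+1-j,\qquad\beta_j=r^2+\frac{j(j-1)}2,\qquad\mu_j=\frac{\beta_j}{1+\kappa_j^2},\qquad\bg_j=\frac{(-\kappa_j,1)}{\beta_j}.
\]
Let $\bG$ be the $2\times r$ matrix with columns $\bg_j$, and let $\bc=(0,1)$. The polygon of $(\bG,\bc)$ is
\[
Q=\{(\xi,\eta):-\phi(-\xi)\leqslant\eta\leqslant\phi(\xi)\},\qquad\phi(\xi)=\min_j\,(\beta_j+\kappa_j\xi).
\]
In this minimum, term $j+1$ minus term $j$ equals $j-\xi$. Hence $\phi$ changes slope at $\xi=1,\dots,r-1$. The upper and lower boundaries of $Q$ meet at the abscissas $\pm\xi_*$, where $\xi_*=(\beta_1+\beta_r)/(r-1)>r$. From left to right, the vertices of the upper boundary are
\[
\bw_0=-\bw_r,\qquad\bw_j=(j,\phi(j))\quad(1\leqslant j<r),\qquad\bw_r=(\xi_*,\phi(\xi_*)).
\]
On edge $j$, which joins $\bw_{j-1}$ to $\bw_j$, we have $\ip{\bg_j}{\bw}=1$. Exactly two of the $2r$ inequalities defining $Q$ are tight at each vertex. At $\bw_r$ they give $\ip{\bg_r}{\bw_r}=1$ and $\ip{\bg_1}{\bw_r}=-1$.

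Put $J_0=\varnothing$, $J_j=\{j\}$ for $1\leqslant j\leqslant r$, and $J_{r+1}=\{1,r\}$. Let $\by^j$ minimize $\|\bc-\bG\by\|_2$ over the vectors supported in $J_j$, and let $\bu^j=\bc-\bG\by^j$. With $\be_j$ the canonical vectors of $\R^r$, we find
\begin{equation}\label{eq:planar}
\begin{aligned}
\by^0&=\bzero,&\by^j&=\mu_j\be_j,&\by^{r+1}&=\frac{r\beta_r\be_r-\beta_1\be_1}{r-1},\\
\bu^0&=\bc,&\bu^j&=\frac{\kappa_j(1,\kappa_j)}{1+\kappa_j^2},&\bu^{r+1}&=\bzero,
\end{aligned}
\end{equation}
where $1\leqslant j\leqslant r$.

\begin{lem}\label{lem:planar}
\begin{itemize}
\item[(i)] The flow of $(\bG,\bc)$ from $\bw_0$ crosses edges $1,\dots,r$ with velocities $\bu^1,\dots,\bu^r$ and then rests at $\bw_r$. The flow from $\bzero$ moves with velocity $\bu^0$ to the interior point $(0,\beta_1)$ of edge $1$, and then continues in the same way.
\item[(ii)] Let $\tau_*=\phi(\xi_*)+\xi_*$. The solution $\bY(\tau)$ of~\eqref{eq:path} for $(\bG,\bc)$ is unique, continuous and piecewise affine. Its $2r+1$ successive supports are
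\[
\varnothing,\ \{1\},\ \{1,2\},\ \{2\},\ \dots,\ \{r-1,r\},\ \{r\},\ \{1,r\}.
\]
It equals $(\tau-\beta_j)\by^j$ while its support is $\{j\}$. For $\tau\geqslant\tau_*$ its slope is $\by^{r+1}$ and $\proj_Q(\tau\bc)=\bw_r$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The vector $\bu^j$ points to the right along edge $j$. By the signs in~\eqref{eq:planar}, the vector $\bc-\bu^j=\bG\by^j$ is normal to $Q$ on edge $j$ when $1\leqslant j\leqslant r$, and at $\bw_r$ when $j=r+1$. So the two curves solve~\eqref{eq:flow}, and Proposition~\ref{prop:background}(ii) shows that they are the flows.

(ii) For $\tau\leqslant\beta_1$ we have $\tau\bc\in Q$ and $\bY=\bzero$. For $0\leqslant\xi<\xi_*$, the point $(\xi,\phi(\xi))$ is the projection of $\tau\bc$ exactly when $(-\xi,\tau-\phi(\xi))$ is normal to $Q$ there. This means that
\begin{equation}\label{eq:projection}
\tau=\phi(\xi)+\xi/\kappa\quad\text{for some }\kappa\text{ between the one-sided slopes of }\phi\text{ at }\xi.
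\end{equation}
Since $\phi$ is increasing and concave, these values of $\tau$ increase strictly with $\xi$. The projection therefore runs along edges $1,\dots,r$, pauses at each of $\bw_1,\dots,\bw_{r-1}$, and reaches $\bw_r$ at time $\tau_*$. At most two columns are active at a time and they are independent, so $\bY$ is unique, continuous, and affine on each of these intervals. On edge $j$, the equation $\ip{\bg_j}{\tau\bc-Y_j\bg_j}=1$ gives $Y_j=\mu_j(\tau-\beta_j)$. Finally, $\bY(\tau_*)+(\tau-\tau_*)\by^{r+1}$ satisfies~\eqref{eq:path} with $\bz=\bw_r$ for all $\tau\geqslant\tau_*$.
\end{proof}

We call the part of a planar flow with velocity $\bu^j$ its \emph{phase} $j$. The next lemma supplies an affine function whose sign alternates along the phases of the flow but stays positive along the solution path. Put $\sigma_0=1$ and $\sigma_j=(-1)^{j+1}$ for $1\leqslant j\leqslant r+1$.

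\begin{lem}\label{lem:sign}
Let $r$ be even. There are rational $\gamma_0>0$ and $\bgam\in\R^r$ such that $\theta(\by)=\gamma_0-\ip{\bgam}{\by}$ satisfies
\[
\sigma_j\theta(\by^j)\geqslant1\quad(0\leqslant j\leqslant r+1),\qquad\gamma_0\tau-\ip{\bgam}{\bY(\tau)}\geqslant5\quad(\tau\geqslant1).
\]
\end{lem}

\begin{proof}
Take an integer $\gamma_0\geqslant\tau_*+5$ and put $\gamma_j=(\gamma_0-\sigma_j)/\mu_j$. Then $\theta(\by^0)=\gamma_0$, and $\theta(\by^j)=\sigma_j$ for $1\leqslant j\leqslant r$. Since $r$ is even, $\sigma_r=-1$ and $\sigma_{r+1}=1$, and~\eqref{eq:planar} gives
\[
\theta(\by^{r+1})=\gamma_0-\frac{2r(\gamma_0+1)-(1+r^2)(\gamma_0-1)}{r-1}=r\gamma_0-\frac{(r+1)^2}{r-1}\geqslant5r-(r+7)\geqslant1.
\]
Now let $\Theta(\tau)=\gamma_0\tau-\ip{\bgam}{\bY(\tau)}$. On $[1,\beta_1]$ it equals $\gamma_0\tau\geqslant5$. While the support of $\bY$ is $\{j\}$, we have $\beta_j\leqslant\tau\leqslant\tau_*$ and
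\[
\Theta(\tau)=\gamma_0\beta_j+\sigma_j(\tau-\beta_j)\geqslant\gamma_0-\tau_*\geqslant5.
\]
Between two such intervals $\Theta$ is affine, so the bound persists. After $\tau_*$ its slope is $\theta(\by^{r+1})>0$.
\end{proof}

\subsection{Multiplying the number of pieces}

From now on $r$ is even. Let $T$ be one more than the largest of three numbers: $\tau_*$, and the times at which the two flows in Lemma~\ref{lem:planar}(i) reach $\bw_r$. Thus $T$ depends only on $r$.

\begin{defn}\label{def:type}
A pair $(\bA,\bb)$, with $\bA$ of full row rank and $\|\bb\|_2\leqslant2$, has \emph{type} $(N,M,H)$ if $\ip{\bb}{\cdot}$ has a unique maximizer $\bq$ on $P$ and the following hold.
\begin{itemize}
\item[(a)] The flow from $-\bq$ has $N$ pieces and the flow from $\bzero$ has $M$ pieces. Both equal $\bq$ for $\tau\geqslant T$.
\item[(b)] For each $\tau>0$, the columns in $\E(\proj_P(\tau\bb))$ are linearly independent. The path $\bX(\tau)$ has at most $H$ breakpoints, and $\proj_P(\tau\bb)=\bq$ for $\tau\geqslant T$.
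\end{itemize}
We admit the empty pair, with $m=n=0$ and $P=\{\bzero\}$. It has type $(1,1,0)$.
\end{defn}

\begin{prop}\label{prop:product}
There is a rational $\eps>0$, depending only on $r$, with the following property. If $(\bA,\bb)$ has type $(N,M,H)$, then
\begin{equation}\label{eq:product}
\bA'=\begin{pmatrix}\bG&\bzero\\ \eps\bb\bgam^\top&\eps^{-2}\bA\end{pmatrix},\qquad\bb'=\begin{pmatrix}\bc\\ \eps\gamma_0\bb\end{pmatrix}
\end{equation}
has type $\bigl((r+1)N,\ M+rN+1,\ H+2r\bigr)$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:product}.
\end{proof}

\begin{rem}
The last $m$ coordinates of the new flow follow the old flow exactly, up to sign, scale and a change of time. Only the planar part is perturbed. This is why one $\eps$ works however many pieces the old flow has, and however short they are.
\end{rem}

Applying Proposition~\ref{prop:product} $h$ times to the empty pair gives a $2h\times rh$ instance of type
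\begin{equation}\label{eq:type}
\bigl((r+1)^h,\ (r+1)^h+h,\ 2rh\bigr).
\end{equation}
To reach other sizes we use two kinds of \emph{padding}. Replacing $(\bA,\bb)$ by $(\diag(\bA,1),(\bb,0))$ adds a coordinate that is constant along every flow and zero along the solution path. Appending the column $\ba_1/2$ adds a constraint that is never tight. Neither operation changes the numbers of pieces and breakpoints or the uniqueness of the path.

\subsection{Passing to positive hyperparameters}

\begin{lem}\label{lem:positive}
Let $D\subset P$ be compact. Suppose that, for the data $(\bA,\bb)$ and hyperparameter $0$, Algorithm~\ref{alg:main} takes at least $N$ iterations from every point of $D$. Then for each $t>0$, the same holds for the data $(\bA,L\bb)$ and hyperparameter $t$, once $L$ is large enough.
\end{lem}

\begin{proof}
Multiplying both $\bb$ and the hyperparameter by $L$ leaves the iterates $\bp^{(k)}$ and the stopping test unchanged. So it suffices to treat the data $(\bA,\bb)$ and all small positive hyperparameters.

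Suppose that there are $t_i\downarrow0$ and initial points in $D$ with fewer than $N$ iterations, and let $\bp_i(\cdot)$ be the slow solutions. We may assume that $\bp_i(0)$ converges to a point of $D$. Let $\bp(\cdot)$ be the slow solution from that point with hyperparameter $0$, and let $R$ bound the norm on $P$. Monotonicity of $\NC_P$ gives
\[
\frac12\frac{d}{d\tau}\|\bp_i-\bp\|_2^2\leqslant-t_i\ip{\bp_i}{\bp_i-\bp}\leqslant2t_iR^2,
\]
so $\bp_i\to\bp$ uniformly on bounded intervals.

By Remark~\ref{rem:pieces}, $\dot\bp$ jumps at least $N-1$ times. Surround $N-1$ of the jump times by disjoint bounded open intervals. Each $\bp_i$ has at most $N-2$ breakpoints. After passing to a subsequence, one of the intervals, say $(\alpha,\beta)$, contains no breakpoint of any $\bp_i$. On this interval,~\eqref{eq:pieces} gives
\[
\bp_i(\tau)=\bp_i(\alpha)+\frac{1-e^{-t_i(\tau-\alpha)}}{1-e^{-t_i(\beta-\alpha)}}\bigl(\bp_i(\beta)-\bp_i(\alpha)\bigr).
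\]
In the limit, $\bp$ is affine on $(\alpha,\beta)$, which is a contradiction.
\end{proof}

\subsection{The worst-case number of iterations}

\begin{thm}\label{thm:lower}
Let $2\leqslant m\leqslant n$, $h=\lfloor m/2\rfloor$ and $t\geqslant0$. There are a rational $m\times n$ matrix $\bA$ of rank $m$, with nonzero columns, and a rational vector $\bb\neq\bzero$ such that:
\begin{itemize}
\item[(i)] From the default initial point, the number of iterations of Algorithm~\ref{alg:main} is at least
\[
\left(3+2\left\lfloor\frac{n-m}{2h}\right\rfloor\right)^h\geqslant\max(3,n/m)^h.
\]
\item[(ii)] The lasso solution is unique for every positive hyperparameter, and the whole solution path has at most $2n$ breakpoints.
\end{itemize}
\end{thm}

\begin{proof}
Let $r=2+2\lfloor(n-m)/(2h)\rfloor$. Then $r+1\geqslant1+(n-m)/h\geqslant n/m$ and $rh+(m-2h)\leqslant n$. The second inequality allows us to pad the instance of type~\eqref{eq:type} to size $m\times n$. Its path has at most $2rh\leqslant2n$ breakpoints, which proves (ii).

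The first piece of the flow from $\bzero$ ends at $\bb/\|\bA^\top\bb\|_\infty$. By Remark~\ref{rem:pieces}, the algorithm with $t=0$ and the default initial point therefore takes exactly $(r+1)^h+h-1$ iterations. This proves (i) for $t=0$. For $t>0$, replace $\bb$ by $L\bb$ with a large integer $L$ and apply Lemma~\ref{lem:positive}. This changes neither the default initial point nor statement (ii).
\end{proof}

Together with Section~\ref{sec:upper}, this gives the quantitative form of the finiteness theorem of~\cite{LD}.

\begin{thm}\label{thm:main}
For all $2\leqslant m\leqslant n$ and $t\geqslant0$, the bounds~\eqref{eq:main} hold. In particular,
\[
\max(3,n/m)^{\lfloor m/2\rfloor}\leqslant K_{\max}(m,n,t)\leqslant\min\left\{2^n,\ (131\,n/m)^{\lfloor m/2\rfloor}\right\}.
\]
\end{thm}

\begin{proof}
Theorems~\ref{thm:upper} and~\ref{thm:lower} give~\eqref{eq:main}. Since $m\leqslant3h$,
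\[
2^m\binom{2n-m+h-1}{h}\leqslant8^h\left(\frac{2en}h\right)^h\leqslant\left(\frac{48en}m\right)^h\leqslant\left(\frac{131\,n}m\right)^h.\qedhere
\]
\end{proof}

\begin{rem}
For $m=2$ and $t=0$, Lemma~\ref{lem:planar}(i) with $r=n$ gives $n+2$ iterations from the origin. By Lemma~\ref{lem:positive} and Theorem~\ref{thm:upper}, $K_{\max}(2,n,t)=n+2$ for every $t\geqslant0$.
\end{rem}

\begin{rem}
For $m=n$, the construction uses $r=2$, so $\bG$, $\gamma_0$, $\bgam$ and $\eps$ are fixed rational constants. By~\eqref{eq:product}, every entry of the instance for $t=0$ has $O(n)$ bits. Algorithm~\ref{alg:main} takes at least $3^{\lfloor n/2\rfloor}$ iterations on it, so it does not run in time polynomial in the size of its input.
\end{rem}

\section{Dependence on the initial point and on the column norms}\label{sec:robust}

The instances of Theorem~\ref{thm:lower} use one initial point, and their columns have very different lengths. Each of these features can be removed by using one more row.

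\subsection{Arbitrary initial points}

The optimal value $\min_PV$ is negative. Thus $V(\bp)\geqslant(1-\delta)\min_PV$ says that $\bp$ has relative optimality gap at least $\delta$.

\begin{prop}\label{prop:start}
Let $3\leqslant m\leqslant n$, $t\geqslant0$ and $\delta\in(0,1)$. There is an $m\times n$ instance on which Algorithm~\ref{alg:main} takes at least $\max(3,n/m)^{\lfloor(m-1)/2\rfloor}$ iterations from every $\bp^{(0)}\in P$ with $V(\bp^{(0)})\geqslant(1-\delta)\min_PV$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:start}.
\end{proof}

\subsection{Normalized columns}

\begin{prop}\label{prop:unit}
Let $m\geqslant3$, $n\geqslant2m$ and $t\geqslant0$. There is an $m\times n$ instance whose columns have unit Euclidean norm, on which Algorithm~\ref{alg:main} takes at least $\max(3,n/(2m))^{\lfloor(m-1)/2\rfloor}$ iterations from the default initial point.
\end{prop}

\begin{proof}
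By Lemma~\ref{lem:positive}, we may take $t=0$. Let $n_1=\lfloor(n-1)/2\rfloor$, so that $n_1/(m-1)\geqslant n/(2m)\geqslant1$. Let $(\bA,\bb)$ be the $(m-1)\times n_1$ instance of Theorem~\ref{thm:lower}. Multiplying $\bA$ by a positive constant only rescales its flows in space and time, so we may assume $\|\ba_j\|_2\geqslant1$ for all $j$. Put $\rho_j=2/(1+\|\ba_j\|_2^2)\in(0,1]$ and consider the columns
\[
\tilde\ba_0=(1,\bzero),\qquad\tilde\ba_j^\pm=(1-\rho_j,\pm\rho_j\ba_j).
\]
They have unit norm and span $\R^m$. If $n$ is even, repeat $\tilde\ba_0$ to obtain $n$ columns. Let $\tilde P$ be their polytope and let $\tilde\bb=(L,\bb)$. For $\bv\in P$,
\[
\ip{\tilde\ba_j^\pm}{(1,\bv)}=1-\rho_j(1\mp\ip{\ba_j}{\bv})\in[-1,1],
\]
and the value is $1$ when $\ip{\ba_j}{\bv}=\pm1$. In particular, $\{1\}\times P\subset\tilde P$.

Let $\bv(\cdot)$ be the flow of $(\bA,\bb)$ from $\bzero$. We claim that, for large $L$, the new flow from $\bzero$ is $(\min(L\tau,1),\bv(\tau))$. If $\bb/L\in P$, this curve equals $\tau\tilde\bb$ on $[0,1/L]$ and lies in $\tilde P$ by convexity. On each piece of $\bv$, write $\bb-\dot\bv=\sum_jx_j\ba_j$ with $\ip{\ba_j}{\bv}=\sgn x_j$ whenever $x_j\neq0$. For $\tau\geqslant1/L$,
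\[
\tilde\bb-(0,\dot\bv)=\sum_{x_j\neq0}\frac{|x_j|}{\rho_j}\,\tilde\ba_j^{\sgn x_j}+\Bigl(L-\sum_j\frac{|x_j|(1-\rho_j)}{\rho_j}\Bigr)\tilde\ba_0.
\]
There are finitely many pieces, so for large $L$ the last coefficient is always positive and this vector is normal to $\tilde P$ at $(1,\bv)$. The claim follows. The new flow from $\bzero$ thus has at least as many pieces as $\bv$. For both instances, the default initial point removes exactly the first piece.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

We have replaced the finiteness theorem of Langlois and Darbon by upper and lower bounds of the same form, $(Cn/m)^{\lfloor m/2\rfloor}$ with absolute constants $C$, for all sizes and all hyperparameters. The bounds also show that their algorithm and homotopy are incomparable. On the instances of~\cite{MY}, the path has $(3^n+1)/2$ segments, while Algorithm~\ref{alg:main} takes at most $2^n$ iterations. On our square instances, the path has at most $2n$ breakpoints, while Algorithm~\ref{alg:main} takes at least $3^{\lfloor n/2\rfloor}$ iterations.

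We have not determined the constant in the base. For square matrices, our bounds place the exponential growth rate between $\sqrt3$ and $2$. The results concern exact arithmetic and the worst case, so they do not conflict with the timings in~\cite{LD}. They do show that a bound explaining those timings cannot be a polynomial in the dimensions and the length of the solution path alone.

\appendix
\section{Mathematical background}\label{app:background}

\begin{prop}[Normal cones and uniqueness]\label{prop:background}
Let $P=\{\bz:\|\bA^\top\bz\|_\infty\leqslant1\}$.
\begin{itemize}
\item[(i)] For $\bz\in P$, the cone $\NC_P(\bz)$ consists of the vectors $\sum_jx_j\ba_j$ with $\ip{\ba_j}{\bz}=\sgn x_j$ whenever $x_j\neq0$. In particular, $\NC_P(-\bz)=-\NC_P(\bz)$.
\item[(ii)] The mapping $\NC_P$ is monotone: $\ip{\bu-\bu'}{\bz-\bz'}\geqslant0$ for $\bu\in\NC_P(\bz)$ and $\bu'\in\NC_P(\bz')$. From each point of $P$, exactly one absolutely continuous curve in $P$ satisfies~\eqref{eq:slow} almost everywhere. The same holds for~\eqref{eq:flow}.
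\end{itemize}
\end{prop}
\begin{proof}
See~\cite[Chapter III, Example 5.2.6]{HUL} for (i), and~\cite[Chapters II and III]{brezis} for (ii).
\end{proof}

\begin{thm}[Upper bound theorem, dual form]\label{thm:ubt}
The number of nonempty faces of an $m$-dimensional polytope with at most $\nu$ facets, counting the polytope itself, is at most
\[
\sum_{i=0}^m2^i\binom{\nu-m-1+\min(i,m-i)}{\min(i,m-i)}.
\]
\end{thm}
\begin{proof}
The sum is the number of such faces of the polar of a cyclic polytope with $\nu$ vertices, written in terms of its $h$-vector. See~\cite{mcmullen} and~\cite[Section 8.4]{ziegler}.
\end{proof}

\section{Technical proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:product}}\label{app:product}

In this proof, the constants in $O(\cdot)$ and all smallness conditions on $\eps$ depend only on $r$.

\medskip\noindent\textbf{Part 1. The new polytope.}
The matrix $\bA'$ has full row rank, and $\|\bb'\|_2^2\leqslant1+4\eps^2\gamma_0^2\leqslant4$. Write points of the new space as $(\bw,\eps^2\bv)$ with $\bw\in\R^2$. Such a point lies in the polytope $P'$ of $\bA'$ exactly when
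\[
\bv\in P\quad\text{and}\quad|\ell_i(\bw,\bv)|\leqslant1\ \ (1\leqslant i\leqslant r),\qquad\text{where }\ell_i(\bw,\bv)=\ip{\bg_i}{\bw}+\eps^3\gamma_i\ip{\bb}{\bv}.
\]
Integrating~\eqref{eq:energy} along the old flow from $\bzero$ gives $\ip{\bb}{\bq}\leqslant4T$. By symmetry, $|\ip{\bb}{\bv}|\leqslant4T$ on $P$. Hence $\ell_i=\ip{\bg_i}{\bw}+O(\eps^3)$.

For $\bv\in P$, the equations $\ell_r=1$ and $\ell_1=-1$ have a unique solution $\bw=\bw_r+O(\eps^3)$, and all other inequalities $\pm\ell_i\leqslant1$ are strict there. Let $\bq'\in P'$ be the point obtained in this way for $\bv=\bq$. Since $\bc=\bG\by^{r+1}$,
\[
\ip{\bb'}{(\bw,\eps^2\bv)}=y_r^{r+1}\ell_r+y_1^{r+1}\ell_1+\eps^3\theta(\by^{r+1})\ip{\bb}{\bv}.
\]
Here $y_r^{r+1}>0>y_1^{r+1}$ and $\theta(\by^{r+1})>0$. So $\bq'$ is the unique maximizer of $\ip{\bb'}{\cdot}$ on $P'$.

\medskip\noindent\textbf{Part 2. The motion within one phase.}
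Fix $j\in\{0,\dots,r+1\}$. For $\varrho\in[0,4]$, let $\by(j,\varrho)$ minimize
\[
\|\bc-\bG\by\|_2^2+\eps^2\varrho\,\theta(\by)^2
\]
over the vectors supported in $J_j$. It is characterized by
\begin{equation}\label{eq:normal}
\ip{\bg_i}{\bc-\bG\by}+\eps^2\varrho\,\gamma_i\theta(\by)=0\qquad(i\in J_j).
\end{equation}
The columns in $J_j$ are independent, so $\by(j,\varrho)=\by^j+O(\eps^2)$ uniformly in $\varrho$. Its entries therefore have the same signs as those of $\by^j$, and Lemma~\ref{lem:sign} gives $\sigma_j\theta(\by(j,\varrho))\geqslant1/2$.

Let $\bz(s)$ be any flow of $(\bA,\bb)$, with velocity $\bd(s)$. Given an initial value of $\bw$, and starting from $s=0$, define a curve by
\begin{equation}\label{eq:phase}
\by=\by(j,\|\bd(s)\|_2^2),\qquad\dot s=\frac{|\theta(\by)|}\eps,\qquad\bv=\sigma_j\bz(s),\qquad\dot\bw=\bc-\bG\by.
\end{equation}
This is well defined one piece of $\bz$ at a time, since $\bd$ is constant on each piece. We have $\eps^2\dot\bv=\eps\theta(\by)\bd$. By~\eqref{eq:energy}, for every $i$,
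\begin{equation}\label{eq:ldot}
\dot\ell_i=\ip{\bg_i}{\bc-\bG\by}+\eps^2\|\bd\|_2^2\,\gamma_i\theta(\by)=\ip{\bg_i}{\bu^j}+O(\eps^2).
\end{equation}
For $i\in J_j$, this derivative is exactly zero by~\eqref{eq:normal}. Moreover,
\begin{equation}\label{eq:force}
\bb'-(\dot\bw,\eps^2\dot\bv)=\sum_{i\in J_j}y_i\,(\bg_i,\eps\gamma_i\bb)+\bigl(\bzero,\ \eps\theta(\by)(\bb-\bd)\bigr).
\end{equation}

Suppose that initially $\ell_i=\sgn y_i^j$ for all $i\in J_j$. These equalities persist, so the sum in~\eqref{eq:force} is normal to $P'$ while the curve lies in $P'$. The last term is normal as well. Indeed, $\bb-\bd\in\NC_P(\bz(s))$ and $\theta(\by)$ has the sign $\sigma_j$, so $\theta(\by)(\bb-\bd)\in\NC_P(\bv)$. By Proposition~\ref{prop:background}(ii), the curve $(\bw,\eps^2\bv)$ is the flow of $(\bA',\bb')$ for as long as $|\ell_i|\leqslant1$ for all $i$. We call it phase $j$ of the new flow.

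If $\bz$ starts at $-\bq$, $\bzero$ or $\bq$, then it equals $\bq$ for $s\geqslant T$. Since $\dot s\geqslant1/(2\eps)$, the coordinate $\bv$ reaches $\sigma_j\bq$ within time $2\eps T$ and stays there for the rest of the phase.

\medskip\noindent\textbf{Part 3. The succession of phases.}
We compare the new flows from $-\bq'$ and $\bzero$ with the planar flows from $\bw_0$ and $\bzero$, respectively. Let $j\leqslant r$, and let the planar phase $j$ run from $\bar\bw$ to $\bar\bw^+$. Suppose that the new flow is at a point of $P'$ with
\begin{equation}\label{eq:induction}
\bw=\bar\bw+O(\eps^2),\qquad\ell_i=\sgn y^j_i\ \ (i\in J_j),\qquad\bv\in\{-\bq,\bzero,\bq\}.
\end{equation}
This holds with $j=1$ at $-\bq'$, and with $j=0$ at the origin. Run~\eqref{eq:phase} with $\bz(0)=\sigma_j\bv$. Since $\dot\bw=\bu^j+O(\eps^2)$, after a bounded time $\tau$ we have $\bw=\bar\bw+\tau\bu^j+O(\eps^2)$. We sort the $2r$ inequalities $\pm\ell_i\leqslant1$ according to where their planar counterparts are tight.
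\begin{itemize}
\item Tight at both $\bar\bw$ and $\bar\bw^+$. This happens only for $\ell_j\leqslant1$ with $j\geqslant1$, which remains an equality.
\item Tight at $\bar\bw$ only. The planar slack grows at a positive rate. By~\eqref{eq:ldot} the new slack grows too, so it stays nonnegative.
\item Tight at $\bar\bw^+$ only. There is exactly one such inequality: $\ell_{j+1}\leqslant1$ if $j<r$, and $-\ell_1\leqslant1$ if $j=r$. Its planar slack decreases at a positive rate. By~\eqref{eq:ldot}, the new slack first vanishes at a time within $O(\eps^2)$ of the duration of the planar phase.
\item Tight at neither point. The planar slack is positive on the closed segment $[\bar\bw,\bar\bw^+]$, so the new slack stays positive up to that time.
\end{itemize}
Thus phase $j$ lasts until the inequality of the third kind becomes tight, and then $\bw=\bar\bw^++O(\eps^2)$. For small $\eps$ its duration exceeds $2\eps T$, so it ends with $\bv=\sigma_j\bq$. This is~\eqref{eq:induction} for $j+1$. There are at most $r+2$ phases, so the constants still depend only on $r$.

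In phase $r+1$ we have $\ell_r=1$ and $\ell_1=-1$. By Part 1, the other inequalities $\pm\ell_i\leqslant1$ stay strict, so this phase never ends. Since $\sigma_{r+1}=1$, the coordinate $\bv$ reaches $\bq$ within time $2\eps T$, and the flow then rests at $\bq'$. Both new flows therefore arrive at $\bq'$ within $O(\eps)$ of the planar arrival times, and hence before time $T$.

\medskip\noindent\textbf{Part 4. Counting the pieces.}
Within a phase, the velocity is constant on each piece of $\bz$, and every piece of $\bz$, including the last, occupies a time interval of positive length. The second block of the velocity is $\eps\theta(\by)\bd$, where $\theta(\by)$ has a fixed sign. By Lemma~\ref{lem:restricted}(ii), it changes whenever $\bz$ enters a new piece. From one phase to the next, the first block $\bu^j+O(\eps^2)$ changes, because $\bu^0,\dots,\bu^{r+1}$ are distinct. So each phase contributes exactly as many pieces as its old flow $\bz$ has.

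For $2\leqslant j\leqslant r+1$, phase $j$ starts with $\bv=\sigma_{j-1}\bq=-\sigma_j\bq$. Then $\bz(0)=-\bq$, and the phase has $N$ pieces. For the flow from $-\bq'$, the same is true of phase $1$, and the total is $(r+1)N$. For the flow from $\bzero$, phase $0$ has $M$ pieces, and phase $1$ has one piece because $\bz(0)=\bq$. The total is $M+1+rN$. This proves (a) of Definition~\ref{def:type}.

\medskip\noindent\textbf{Part 5. The solution path.}
Let $Q_\eps=\{\bw:|\ell_i(\bw,\bq)|\leqslant1\text{ for all }i\}$. This polygon is obtained by translating each side of $Q$ by $O(\eps^3)$. The argument based on~\eqref{eq:projection} applies to it unchanged. It gives a continuous piecewise affine function $\bY_\eps$ such that $\bw(\tau)=\tau\bc-\bG\bY_\eps(\tau)$ lies in $Q_\eps$, and $\ell_i(\bw(\tau),\bq)=\sgn Y_{\eps,i}(\tau)$ whenever $Y_{\eps,i}(\tau)\neq0$. The function $\bY_\eps$ has the same sequence of supports as $\bY$, and its $2r$ breakpoints are within $O(\eps^3)$ of those of $\bY$. On an interval with support $J$, the slope of either function is the least-squares coefficient vector of $\bc$ on the columns in $J$. Hence $\bY_\eps=\bY+O(\eps^3)$ uniformly in $\tau$. Put
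\[
s(\tau)=\frac{\gamma_0\tau-\ip{\bgam}{\bY_\eps(\tau)}}\eps.
\]
Since $\beta_1\geqslant4$, we have $\bY_\eps=\bzero$ and $s=\gamma_0\tau/\eps$ on $(0,2]$. By Lemma~\ref{lem:sign}, $s\geqslant1/\eps>T$ on $[1,+\infty)$.

We claim that $\bX'(\tau)=\bigl(\bY_\eps(\tau),\ \eps^4\bX(s(\tau))\bigr)$ solves~\eqref{eq:path} for $(\bA',\bb')$. By~\eqref{eq:product},
\[
\tau\bb'-\bA'\bX'(\tau)=(\bw(\tau),\eps^2\bv(\tau)),\qquad\bv(\tau)=s\bb-\bA\bX(s)=\proj_P(s\bb).
\]
The conditions on the last $n$ columns hold because $\bX(s)$ solves~\eqref{eq:path} for $(\bA,\bb)$. For $\tau\leqslant1$, the conditions on the first $r$ columns hold because $\bY_\eps=\bzero$ and $|\ell_i|\leqslant1/4+O(\eps^3)<1$. For $\tau\geqslant1$, they hold because $\bv(\tau)=\bq$. This proves the claim.

The active columns of $\bA'$ form a block triangular matrix whose diagonal blocks have independent columns. They are therefore independent, and $\bX'$ is the unique solution. On $[T,+\infty)$ we have $\bA\bX(s)=s\bb-\bq$ with $\bX(s)$ supported on the independent columns in $\E(\bq)$, so $\bX$ is affine there. Consequently, $\bX'$ has at most $H$ breakpoints in $(0,1]$, and its only other breakpoints are the $2r$ breakpoints of $\bY_\eps$. The last of these is $\tau_*+O(\eps^3)\leqslant T$, and from then on $(\bw,\eps^2\bv)=\bq'$. This proves (b) of Definition~\ref{def:type}. Any sufficiently small rational $\eps$ meets all the requirements above.\qed

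\subsection{Proof of Proposition~\ref{prop:start}}\label{app:start}

Let $h=\lfloor(m-1)/2\rfloor$ and $r=2+2\lfloor(n-m)/(2h)\rfloor$. Let $(\bA,\bb)$ be the $2h\times rh$ instance of type~\eqref{eq:type}, and put $N=(r+1)^h\geqslant\max(3,n/m)^h$.

The velocity of a flow of $(\bA,\bb)$ at $\bz$ depends only on the smallest face of $P$ containing $\bz$, and it vanishes only at the unique maximizer $\bq$. The nonzero speeds are thus bounded below. By~\eqref{eq:energy}, there is a time $T'$ by which every flow has reached $\bq$. With a new small parameter $\eps>0$, let
\[
\hat\bA=\begin{pmatrix}1&\bzero\\2\eps\bb&\eps^{-2}\bA\end{pmatrix},\qquad\hat\bb=\begin{pmatrix}1\\ \eps\bb\end{pmatrix}.
\]
This is~\eqref{eq:product} with $\bG$ and $\bc$ replaced by the number $1$ and with $\theta(y)=1-2y$. Its polytope consists of the points $(w,\eps^2\bv)$ with $\bv\in P$ and $|\ell|\leqslant1$, where $\ell=w+2\eps^3\ip{\bb}{\bv}$.

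The computation~\eqref{eq:normal}--\eqref{eq:force} applies with two phases. In the first, $y=0$ and $\theta=1$, so $\bv$ follows an old flow at speed $1/\eps$, and $1\leqslant\dot\ell\leqslant1+8\eps^2\leqslant2$. Suppose that initially $\ell\leqslant1-\delta/2$. Then this phase lasts at least $\delta/4$ and ends when $\ell=1$. If $\eps T'<\delta/4$, it ends with $\bv=\bq$. In the second phase, $\ell=1$ throughout, $y=1+O(\eps^2)$ and $\theta=-1+O(\eps^2)$. Hence $-\bv$ follows the old flow from $-\bq$, which contributes $N$ pieces as in Part 4 above.

Since $rh+1+(m-2h-1)\leqslant n$, we can pad this instance to size $m\times n$. Let $\hat P$ be the resulting polytope, and regard $\ell$ as a linear function on it. With hyperparameter $0$, the algorithm takes at least $N$ iterations from every point of the compact set
\[
D=\{\bp\in\hat P:\ell(-\bp)\leqslant1-\delta/2\}.
\]
By Lemma~\ref{lem:positive}, or by scaling if $t=0$, the same holds with hyperparameter $t$ and data $L\hat\bb$ for large $L$. For these data,
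\[
\frac{V(\bp)}L=-\ell(-\bp)+O(\eps^3)+\frac t{2L}\|\bp\|_2^2.
\]
Choose first $\eps$ small and then $L$ large, so that $|V(\bp)/L+\ell(-\bp)|\leqslant\delta/8$ on $\hat P$. Then $\min_{\hat P}V/L\geqslant-1-\delta/8$. If $V(\bp)\geqslant(1-\delta)\min_{\hat P}V$, it follows that
\[
\ell(-\bp)\leqslant\delta/8+(1-\delta)(1+\delta/8)\leqslant1-\delta/2,
\]
so $\bp\in D$.\qed

\end{document}
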